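\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Neural Approximation Theorem\\
for Nonlinear Functionals on RKHS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Zhou, Suh, Cheng and Huo bounded the error with which tanh and ReLU networks, given
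finitely many values of a function, approximate a H\"older functional on the unit ball
of a reproducing kernel Hilbert space (RKHS). Their proof combines a stability estimate
for kernel interpolation with two substantial approximation theorems from the
literature. We give a short proof that uses none of these. An orthonormal change of
coordinates, absorbed in the first layer, replaces the stability estimate. The tanh
network comes from a telescoping sum and a finite difference. The ReLU network comes
from one lemma on sums over digits, followed by a median. The resulting theorem is
stronger: the inverse Gram matrix and the regularity of the kernel leave the network
error, and the ReLU width is quadratic rather than exponential in the number of
sampling points.
\end{abstract}

\section{Introduction}

This paper concerns the approximation of a real-valued map $F$, defined on the unit ball
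of an RKHS, by a neural network that sees only $N$ values $f(t_1),\dots,f(t_N)$ of its
argument $f$. Networks of this kind have been known to be universal since
\citet{chen}. \citet{zhou} gave an explicit error bound for a general kernel, for both
the tanh and the ReLU activation. This is their Theorem~5.1, restated below as
Theorem~\ref{thm:source}. It is the main theorem of their paper, in that their rates for
particular kernels are all obtained by substituting into its two bounds.

We prove both parts of that theorem, with its constants and network sizes, from first
principles. The whole argument is in Appendices~\ref{app:lemmas} and~\ref{app:main}.
It quotes no result on neural networks or on kernel interpolation.

\subsection{Related Works}

\subsubsection{Approximation of Functionals}

Rates for functionals are usually obtained by reduction to finitely many variables, for
instance the coefficients of an orthogonal expansion \citep{mhaskar,shi}.
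\citet{zhou} take the sampled values themselves as variables. They expand the kernel
interpolant in the nodal basis and estimate the H\"older constant of the resulting
function through the inverse Gram matrix. For tanh, they then extend and smooth this
function and apply a theorem of \citet{deryck}. For ReLU, they apply the main theorem of
\citet{shen}.

We keep their splitting of the error at the interpolant, but we use an orthonormal basis
in place of the nodal one. Such bases are familiar in kernel interpolation
\citep{muller}, and \citet{batlle} precondition sampled inputs by Cholesky factors in
kernel-based operator learning.

\subsubsection{Constructions of Networks}

The tanh theorem of \citet{deryck} is built from approximations of polynomials and an
approximate partition of unity. We follow their layout, with thresholds in the first
layer and products in the second. Our partition of unity is exact, and we multiply $N$
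numbers with $2^N$ neurons, an idea of \citet{lin}.

Fast ReLU rates rest on bit extraction \citep{bmm,bhlm}. Storing the rounded increments
of a function as the digits of one weight is due to \citet{yarotsky}. \citet{shen}
obtained the joint rate in width and depth that is needed here, and we follow their
plan: locate a grid cell, list the cells along a line with gaps between rows, and fit a
slowly varying sequence. Locating the cell digit by digit appears in \citet{siegel} and
\citet{yang}. Errors near cell boundaries were removed by a median of $3^N$ copies in
\citet{lu}, by sorting fewer copies in \citet{siegel}, and by a median over $2N+1$
shifted grids in \citet{hong}. We use the last version.

The closest recent simplification is by \citet{nagler}, who treats the harder problem of
arbitrary smoothness with bounded weights and gives streamlined proofs of the standard
components. There, as in \citet{shen} and \citet{yang}, piecewise linear interpolation
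and bit extraction are separate constructions. Nagler's theorem is stated with
unspecified constants, so it does not by itself give the sizes in
Theorem~\ref{thm:source}.

\subsection{Problem Formulation}

Let $K$ be a real positive semidefinite kernel on a set $\cX$, with
\[
  \kappa:=\sup_{x\in\cX}\sqrt{K(x,x)}<\infty .
\]
Let $\HK$ be its RKHS and $\cK$ the closed unit ball of $\HK$. With $K_x=K(\cdot,x)$ we
have $f(x)=\langle f,K_x\rangle$, and so $\|f\|_\infty\le\kappa\|f\|_{\HK}$.

\begin{assumption}\label{ass}
The functional $F:\cK\to\RR$ satisfies $|F(f)-F(g)|\le C_F\|f-g\|_\infty^s$ for all
$f,g\in\cK$, where $0<s\le1$ and $C_F\ge0$.
\end{assumption}

For points $\bar t=(t_1,\dots,t_N)$ of $\cX$, write
$f(\bar t)=(f(t_1),\dots,f(t_N))^\top$ and
\[
  V=\operatorname{span}\{K_{t_1},\dots,K_{t_N}\},\qquad
  \epsilon_K(\bar t)=\sup_{x\in\cX}\operatorname{dist}_{\HK}(K_x,V).
\]
The number $\epsilon_K(\bar t)$ is the supremum of the power function. We seek a network
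$\widehat G:\RR^N\to\RR$ with small uniform error
\[
  \mathcal E(\widehat G):=\sup_{f\in\cK}\bigl|F(f)-\widehat G(f(\bar t))\bigr| .
\]

A network is an alternating composition of affine maps and a coordinatewise activation,
either $\tanh$ or the ReLU $v\mapsto v_+=\max\{v,0\}$. Its depth is the number of hidden
layers, and its width is the size of the largest one. As in \citet{zhou}, the weights
are unrestricted. All sizes below are upper bounds, and padding makes them exact. We
write $[n]=\{0,\dots,n-1\}$ and $\NN=\{1,2,\dots\}$.

\subsection{Main Contributions}

Two observations shorten the proof. First, the coordinates of the interpolant in an
orthonormal basis of $V$ are linear in $f(\bar t)$, so a network obtains them without
any extra neuron. In these coordinates the H\"older constant needs no estimate.

Second, the three tasks in the ReLU construction are rounding a number, reading a table,
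and adding up stored increments. All three are special cases of one sum over the digits
of a number (Lemma~\ref{lem:digit}), which a network evaluates by two one-line
identities. No interpolation network is required.

\subsection{Organization of this work}

Section~\ref{sec:main} states the results. Section~\ref{sec:method} describes the method
and states the lemmas, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:remarks} contains two remarks on the statements in \citet{zhou}.
Appendices~\ref{app:lemmas} and~\ref{app:main} prove the lemmas and the main results.

\section{Main Results: Approximation of Functionals on General RKHSs}\label{sec:main}

We first recall the theorem to be proved. The condition $\kappa\le1$ is the
normalization adopted at the start of Section~7 of \citet{zhou}.
Remark~\ref{rem:kappa} shows that the statement needs it.

\begin{theorem}[Zhou, Suh, Cheng and Huo]\label{thm:source}
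Let $K$ be a Mercer kernel on $\cX=[0,1]^d$ with $\kappa\le1$ and
$|K(u,v)-K(u,v')|\le C_K|v-v'|^\alpha$ for some $\alpha\in(0,1]$. Let
Assumption~\ref{ass} hold, and let $K[\bar t]=(K(t_i,t_j))_{i,j}$ be invertible. Put
$h_{\bar t}=\sup_{x\in\cX}\min_i|x-t_i|$ and
\[
  C_G=C_F\bigl(1+\|K[\bar t]^{-1}\|_{\mathrm{op}}\sqrt N\,C_Kh_{\bar t}^\alpha\bigr)^s .
\]
\begin{enumerate}
\item[\textnormal{(i)}] \textbf{Tanh networks.} For each integer $M>5N^2$, some tanh
network with two hidden layers, of widths $N(M-1)$ and
$3\lceil\frac{N+1}2\rceil(5M)^N$, has
\[
  \mathcal E(\widehat G)\le C_F\,\epsilon_K(\bar t)^s+(14N^2+1)\sqrt N\,C_G\,M^{-s}.
\]
\item[\textnormal{(ii)}] \textbf{ReLU networks.} For all $M,L\in\NN$, some ReLU network
of depth $11L+2N+18$ and width $3^{N+3}\max\{N\lfloor M^{1/N}\rfloor,M+2\}$ has
\[
  \mathcal E(\widehat G)\le C_F\,\epsilon_K(\bar t)^s
  +131\cdot2^s\sqrt N\,C_G\bigl(M^2L^2\log_3(M+2)\bigr)^{-s/N}.
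\]
\end{enumerate}
\end{theorem}

Our argument gives the following statement, which has fewer hypotheses, smaller networks
and smaller errors.

\begin{theorem}[Approximation without the Gram matrix]\label{thm:main}
Let $K$ be a positive semidefinite kernel on any set $\cX$ with $\kappa<\infty$, let
$t_1,\dots,t_N\in\cX$ be arbitrary, and let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[\textnormal{(i)}] \textbf{Tanh networks.} For each integer $M\ge2$, some tanh
network with two hidden layers, of widths $N(M-1)$ and $(2M)^N$, has
\[
  \mathcal E(\widehat G)\le C_F\,\epsilon_K(\bar t)^s+3C_F(\kappa\sqrt N)^sM^{-s}.
\]
\item[\textnormal{(ii)}] \textbf{ReLU networks.} For all $M,L\in\NN$, some ReLU network
of depth $8L+2N+12$ and width $9(2N+1)^2(M+1)$ has
\[
  \mathcal E(\widehat G)\le C_F\,\epsilon_K(\bar t)^s
  +2C_F(8\kappa\sqrt N)^s\bigl(M^2L^2\log_3(M+2)\bigr)^{-s/N}.
\]
\end{enumerate}
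\end{theorem}

\begin{remark}[Specific kernels]
To apply Theorem~\ref{thm:main} to a given kernel one needs only a bound on
$\epsilon_K(\bar t)$. The eigenvalue estimates in Appendix~C of \citet{zhou} become
unnecessary. Suppose $\kappa\le1$ and $\epsilon_K(\bar t)\le\varepsilon\le\frac12$. Take
$M=\lceil\sqrt N/\varepsilon\rceil$ in (i), or $L=1$ and
$M=\lceil8\sqrt N/\varepsilon\rceil^N$ in (ii). The error is then at most
$4C_F\varepsilon^s$, and the number $\mathcal P$ of parameters satisfies
$\log\mathcal P=O(N\log(N/\varepsilon))$.

For example, for a Gaussian kernel on $[0,1]^d$ and the grid
$\{0,\frac1m,\dots,1\}^d$, one has $\epsilon_K(\bar t)\le e^{-cm\log m}$ for some $c>0$
and all large $m$ \citep[Theorem~11.22]{wendland}. Choosing $m$ of order
$\log(1/\varepsilon)/\log\log(1/\varepsilon)$ gives
\[
  \log\mathcal P
  =O\left(\frac{(\log(1/\varepsilon))^{d+1}}{(\log\log(1/\varepsilon))^{d}}\right)
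  \qquad(\varepsilon\to0).
\]
Table~1 of \citet{zhou} has
$O\bigl((\log(1/\varepsilon)/\log\log(1/\varepsilon))^{d+2}\bigr)$ in this case.
\end{remark}

\section{Overview of Method and Proof Strategy}\label{sec:method}

We reduce the problem to a H\"older function on a cube, and then approximate that
function directly with each activation.

\subsection{Orthonormal Coordinates}

\begin{lemma}\label{lem:coord}
In the setting of Theorem~\ref{thm:main}, put $C=C_F(\kappa\sqrt N)^s$. There are a
matrix $A\in\RR^{N\times N}$ and a function $G:\RR^N\to\RR$ such that
\begin{equation}\label{eq:holder}
  |G(x)-G(y)|\le C\,|x-y|_\infty^s\qquad(x,y\in\RR^N)
\end{equation}
and, for every $f\in\cK$,
\[
  Af(\bar t)\in[-1,1]^N,\qquad |F(f)-G(Af(\bar t))|\le C_F\,\epsilon_K(\bar t)^s .
\]
\end{lemma}

The matrix $A$ can be merged with the first weight matrix of any network. It therefore
remains to approximate $G$ on $[-1,1]^N$.

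\subsection{The Tanh Network}

Differences of consecutive sigmoids form a partition of unity on the line. Their
products form one on the cube, and each product is a limit of sums of $2^N$ neurons.

\begin{proposition}\label{prop:tanh}
Let $G$ satisfy \eqref{eq:holder} and let $M\ge2$ be an integer. Some tanh network with
two hidden layers, of widths $N(M-1)$ and $(2M)^N$, is within $3CM^{-s}$ of $G$ on
$[-1,1]^N$.
\end{proposition}

\subsection{The ReLU Network}

The following lemma is the basic construction. It reads $\ell$ digits in base $W$ and
lets each digit determine $q$ consecutive terms of a sum.

\begin{lemma}[Sums over digits]\label{lem:digit}
Let $W\ge3$, $\ell\ge1$ and $1\le q\le W$ be integers, let $0<\eta<1$, and let
$\varphi_i:[W]\to\RR$, $i\in[q\ell]$, be arbitrary functions. Some ReLU network of width
$4W$ and depth $2\ell$ computes
\[
  (z,a)\longmapsto\sum_{i=0}^{a}\varphi_i\bigl(z_{\lfloor i/q\rfloor}\bigr)
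\]
whenever $a\in[q\ell]$ and $z=\theta+\sum_{\nu\in[\ell]}z_\nu W^\nu$ with $z_\nu\in[W]$
and $0\le\theta\le1-\eta$.
\end{lemma}

In the next two statements, $p,L\in\NN$ and
\begin{equation}\label{eq:par}
  W=3^p,\qquad B=pL,\qquad J=pW^2L^2 .
\end{equation}

\begin{corollary}\label{cor:three}
Each of the following maps is computed by a ReLU network of width $4W$.
\begin{enumerate}
\item[\textnormal{(a)}] \textbf{Rounding}, in depth $2L+6$. For a given $\eta\in(0,1)$,
the map $z\mapsto\lfloor z\rfloor$ on those $z\in[0,J)$ whose fractional part is at most
$1-\eta$.
\item[\textnormal{(b)}] \textbf{Tables}, in depth $2L$. Any given map
$T:[WL]\times[W]\to\RR$.
\item[\textnormal{(c)}] \textbf{Partial sums}, in depth $2L$. The map
$\bigl(\sum_{i\in[B]}\beta_i3^i,\,r\bigr)\mapsto\beta_0+\dots+\beta_r$, where
$\beta_i\in\{0,1,2\}$ and $r\in[B]$.
\end{enumerate}
\end{corollary}

To store a slowly varying sequence, cut it into blocks of length $B$. Two tables record
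the starting value and the increments of each block.

\begin{lemma}\label{lem:seq}
Let $\delta>0$, and let $\gamma:\ZZ\to\RR$ satisfy $|\gamma(j)-\gamma(j-1)|\le\delta$ for
all $j$. Some ReLU network of width $9W$ and depth $6L+6$ is within $\delta$ of $\gamma$
on $[J]$.
\end{lemma}

The values of $G$ on a grid can be listed as such a sequence. Rounding finds the grid
cell except near its boundary, and a median over shifted inputs discards the failures.

\begin{proposition}\label{prop:relu}
Let $G$ satisfy \eqref{eq:holder}, let $M,L\in\NN$, and put
$R=(M^2L^2\log_3(M+2))^{1/N}$. Some ReLU network of depth $8L+2N+12$ and width
$9(2N+1)^2(M+1)$ is within $2C(8/R)^s$ of $G$ on $[-1,1]^N$.
\end{proposition}

\section{Remarks, Conclusions and Future Work}\label{sec:conclusion}

Theorem~\ref{thm:source} suggests that an ill-conditioned Gram matrix calls for a larger
network. Theorem~\ref{thm:main} shows that this is not so when the weights are
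unrestricted. The sampling points affect the bound only through their number and the
power function. As in \citet{zhou}, the inputs are plain point values and the
architecture does not involve $K$, although the weights do.

Conditioning still matters for the size of the weights. The matrix $A$ can be large, and
so can the weights in the finite difference and in Lemma~\ref{lem:digit}. We make no
claim about noisy samples, bounded weights or training. It would be interesting to know
how much of the dependence on $K[\bar t]$ must return in those settings.

\appendix
\section*{Appendix}

\section{Additional Remarks on the Statements}\label{app:remarks}

Neither remark is used in the proofs.

\begin{remark}[The normalization is needed]\label{rem:kappa}
Without a bound on $\kappa$, Theorem~\ref{thm:source} would be false. Take
$K\equiv\kappa^2$ and $N=s=C_F=1$. Then $\cK$ consists of the constants in
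$[-\kappa,\kappa]$. Also $\epsilon_K(\bar t)=C_K=0$ and $C_G=1$, so the asserted bounds
do not depend on $\kappa$. For either activation, the networks of a fixed size have VC
dimension at most some $D\in\NN$ \citep[Chapter~8]{anthony}. They therefore miss some
sign pattern on $D+1$ equally spaced points from $-\kappa$ to $\kappa$. The piecewise
linear $F$ that takes the values $\pm\kappa/D$ in this pattern is $1$-Lipschitz. It
forces an error of at least $\kappa/D$, which is unbounded in $\kappa$.
\end{remark}

\begin{remark}[The Sobolev application]
We do not reproduce the rate in Theorem~3.3 of \citet{zhou}, because its exponent is too
large. For $W_2^r([0,1]^d)$ and a grid of spacing $1/m$, it asserts an error of order
$m^{-s(2r-d)}$. Take $F(f)=\|f\|_\infty^s$ and a nonzero
$\chi\in C_c^\infty((0,1)^d)$. By scaling, $f=c\,m^{d/2-r}\chi(m\,\cdot)$ lies in the
unit ball for some $c>0$ independent of $m$. It vanishes on the grid, so no function of
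the samples distinguishes it from $0$. The error is thus at least a constant times
$m^{-s(r-d/2)}$. The discrepancy comes from the power function estimate inserted there,
and it does not affect Theorem~\ref{thm:source}.
\end{remark}

\section{Proof of Supporting Lemmas}\label{app:lemmas}

\subsection{The Change of Coordinates}

\begin{proof}[Proof of Lemma~\ref{lem:coord}]
Let $P$ be the orthogonal projection onto $V$. Let $e_1,\dots,e_N$ be an orthonormal
basis of $V$, padded with zeros if $\dim V<N$, and write $e_i=\sum_jA_{ij}K_{t_j}$. Then
$(Af(\bar t))_i=\langle f,e_i\rangle$, so $Af(\bar t)$ lies in the closed Euclidean unit
ball when $f\in\cK$. Let $\pi$ be the nearest-point map from $\RR^N$ onto that ball, and
define
\[
  G(x)=F\Bigl(\sum_{i=1}^N\pi(x)_i\,e_i\Bigr).
\]
The argument of $F$ lies in $\cK$. Since $\pi$ is $1$-Lipschitz and
$\|\cdot\|_\infty\le\kappa\|\cdot\|_{\HK}$, we have
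$|G(x)-G(y)|\le C_F(\kappa|x-y|_2)^s$, which gives \eqref{eq:holder}. Finally, for
$f\in\cK$ we have $G(Af(\bar t))=F(Pf)$, and for every $u\in\cX$,
\[
  |f(u)-Pf(u)|=|\langle f,K_u-PK_u\rangle|\le\epsilon_K(\bar t).
\]
Assumption~\ref{ass} now gives the last claim.
\end{proof}

\subsection{Digits, Tables and Sequences}

We count the sizes of ReLU networks in the usual way. Affine maps cost nothing, depths
add under composition, and widths add when networks run side by side. A number is
carried through a layer by two neurons, since $v=v_+-(-v)_+$.

\begin{proof}[Proof of Lemma~\ref{lem:digit}]
Fix $H\ge\max_{i,c}|\varphi_i(c)|$. The network carries three numbers: $a$, a running
sum that starts at $0$, and a remainder $y$ that starts at $z$. It treats
$\nu=\ell-1,\dots,0$ in turn, using two layers for each. When the turn of $\nu$ comes,
the higher digits have been subtracted, so
\[
  z_\nu W^\nu\le y\le(z_\nu+1)W^\nu-\eta .
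\]
The first layer computes
\[
  \one[z_\nu\ge c]=\frac{(y-cW^\nu+\eta)_+-(y-cW^\nu)_+}{\eta},\qquad c=1,\dots,W-1 .
\]
Every function of $z_\nu$ is an affine function of these indicators. So we can replace
$y$ by $y-z_\nu W^\nu$, and all the values $\varphi_i(z_\nu)$ are available to the next
layer.

Put $v_i=H(2a-2i+1)$. This is at least $H$ if $i\le a$, and at most $-H$ if $i>a$. For
the $q$ indices with $\lfloor i/q\rfloor=\nu$, the second layer computes
\[
  \one[i\le a]\,\varphi_i(z_\nu)=\bigl(v_i+\varphi_i(z_\nu)\bigr)_+-(v_i)_+ ,
\]
and these terms are added to the running sum. Each layer has at most $2W+6\le4W$
neurons.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
Apply Lemma~\ref{lem:digit} as follows.

(a) Take $\ell=L+3$, $q=1$, $a=\ell-1$ and $\varphi_i(c)=cW^i$. There are enough digits,
because $p\le W$ and $L^2\le3^L$ give $J\le W^{L+3}$.

(b) Take $\ell=L$, $q=W$ and $\varphi_i(c)=T(i,c)-T(i-1,c)$, with $T(-1,c)=0$. On input
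$(a,b)$, use $z=b(1+W+\dots+W^{L-1})$. All its digits equal $b$, so the sum telescopes
to $T(a,b)$.

(c) Take $\ell=L$, $q=p$ and $a=r$, and let $\varphi_i(c)$ be the coefficient of
$3^{\,i\bmod p}$ in the ternary expansion of $c$. Since $W=3^p$, we have
$\varphi_i(z_{\lfloor i/p\rfloor})=\beta_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:seq}]
Put $w(j)=\lfloor\gamma(j)/\delta\rfloor$ and $\beta_j=w(j)-w(j-1)+1\in\{0,1,2\}$. It
suffices to compute $w(j)$ and output $\delta w(j)$. For $j\in[J]$ write
\[
  j=Bu+r,\qquad u=Wa+b,\qquad r\in[B],\quad b\in[W],\quad a\in[WL].
\]
We use the three parts of Corollary~\ref{cor:three} in order. Two copies of (a), with
$\eta=1/(BW)$, give $u=\lfloor j/B\rfloor$ and $a=\lfloor j/(BW)\rfloor$, and hence $r$
and $b$. Two copies of (b), with input $(a,b)$, give
\[
  w(Bu-1)\qquad\text{and}\qquad\sum_{i\in[B]}\beta_{Bu+i}\,3^i .
\]
One copy of (c) then gives
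\[
  w(j)=w(Bu-1)-(r+1)+\sum_{i=0}^r\beta_{Bu+i}.
\]
Each stage carries one further number, namely $j$, then $r$, then $w(Bu-1)-(r+1)$. The
width is therefore at most $8W+2\le9W$, and the depth is $(2L+6)+2L+2L$.
\end{proof}

\section{Proof of Main Results}\label{app:main}

In both propositions we may assume $C>0$, since otherwise $G$ is constant.

\begin{proof}[Proof of Proposition~\ref{prop:tanh}]
Let $b_j=-1+2j/M$ and $\lambda>0$. Put $S_0=1$, $S_M=0$, and
\[
  S_j(u)=\tfrac12\bigl(1+\tanh(\lambda(u-b_j))\bigr)\qquad(0<j<M).
\]
The functions $\psi_j=S_j-S_{j+1}$, $j\in[M]$, are nonnegative and sum to $1$. Hence so
do the products $\Psi_k(x)=\prod_{i=1}^N\psi_{k_i}(x_i)$, $k\in[M]^N$.

Let $x\in[-1,1]^N$, and let $\xi_k$ be the center of the cell
$\prod_i[b_{k_i},b_{k_i+1}]$. If $|x-\xi_k|_\infty>2/M$, then some $x_i$ lies more than
$1/M$ outside $[b_{k_i},b_{k_i+1}]$. Since $\psi_j\le\min\{S_j,1-S_{j+1}\}$, this gives
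$\Psi_k(x)\le e^{-2\lambda/M}$. Separating near and far cells, we get
\[
  \Bigl|G(x)-\sum_kG(\xi_k)\Psi_k(x)\Bigr|\le C(2/M)^s+2^sCM^Ne^{-2\lambda/M}.
\]
Fix $\lambda$ so large that the right side is strictly less than $3CM^{-s}$.

It remains to form the products. As $\sigma=\tanh$ is not a polynomial,
$\sigma^{(N)}(\theta)\ne0$ for some $\theta$. The fundamental theorem of calculus,
applied in each variable $v_i$, gives
\[
  \sum_{v\in\{0,1\}^N}(-1)^{N-\sum_iv_i}\,\sigma(\theta+\rho\,v\cdot u)
  =\rho^Nu_1\cdots u_N\int_{[0,1]^N}\sigma^{(N)}(\theta+\rho\,v\cdot u)\,dv .
\]
Divided by $\rho^N\sigma^{(N)}(\theta)$, the left side thus tends to $u_1\cdots u_N$
uniformly on $[0,1]^N$ as $\rho\to0$. Take $u_i=\psi_{k_i}(x_i)$. These numbers are
affine in the $N(M-1)$ first-layer neurons $\tanh(\lambda(x_i-b_j))$. So each of the
$M^N$ functions $\Psi_k$ is a uniform limit of linear combinations of $2^N$ second-layer
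neurons. For small $\rho$ the total error stays below $3CM^{-s}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
Put $h=8/R$ and $\delta=Ch^s$. If $R<8$, the constant $G(0)$ has error at most
$C\le\delta$. So assume $R\ge8$. Take $p=\lceil\log_3(M+2)\rceil$ in \eqref{eq:par}, and
let $n=\lfloor R/2\rfloor$. Then
\[
  M+2\le W\le3(M+1),\qquad 2n^N\le R^N\le J,\qquad \frac2h+1=\frac R4+1\le n .
\]

\emph{Step 1: list the grid values.} For $k\in[n]^N$, put
$g_k=G(hk_1-1,\dots,hk_N-1)$, and give $k$ the address
\[
  \iota(k)=k_1+2\,(nk_2+n^2k_3+\dots+n^{N-1}k_N)\in[J].
\]
We have $|\iota(k)-\iota(k')|\ge|k-k'|_\infty$. Indeed, equality holds if $k$ and $k'$
agree outside the first coordinate, and otherwise the left side exceeds $n$. Since
$|k-k'|_\infty$ is an integer and $s\le1$,
\[
  |g_k-g_{k'}|\le\delta\,|k-k'|_\infty^s\le\delta\,|\iota(k)-\iota(k')| .
\]
Set $\gamma(\iota(k))=g_k$, interpolate linearly between consecutive addresses, and
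extend by constants at both ends. The steps of $\gamma$ are at most $\delta$. By
Lemma~\ref{lem:seq}, there is a network $\Gamma$ with
$|\Gamma(\iota(k))-g_k|\le\delta$ for all $k\in[n]^N$.

\emph{Step 2: round with $2N+1$ shifts.} Let $\eta=1/(2N+1)$. For $x\in[-1,1]^N$ and
$\tau\in[2N+1]$, put
\[
  y_i=(x_i+1)/h+\tau\eta\in[0,n),\qquad i=1,\dots,N .
\]
Let $\Phi_\tau$ be the network that applies Corollary~\ref{cor:three}(a) to each $y_i$,
then the linear map $\iota$, then $\Gamma$. It has depth $8L+12$ and width
$\max\{4N,9\}\,W\le3(2N+1)W$.

Call $\tau$ \emph{good} for $x$ if no $y_i$ has fractional part in $(1-\eta,1)$. In that
case the rounding returns $k_i=\lfloor y_i\rfloor$, and
$|x_i-(hk_i-1)|=h\,|y_i-k_i-\tau\eta|\le h$. Hence
\[
  |\Phi_\tau(x)-G(x)|\le|\Gamma(\iota(k))-g_k|+|g_k-G(x)|\le2\delta .
\]
For fixed $x$ and $i$, the $2N+1$ values of $y_i$ are spaced $\eta$ apart modulo $1$. So
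each coordinate spoils at most one $\tau$, and at least $N+1$ shifts are good. The
median of $\Phi_0(x),\dots,\Phi_{2N}(x)$ is therefore within $2\delta$ of $G(x)$.

\emph{Step 3: compute the median.} One layer inserts a number $v$ into a sorted list
$a_1\le\dots\le a_m$. With $u_i=(v-a_i)_+$, the new sorted list is
\[
  v-u_1,\quad a_1+u_1-u_2,\quad\dots,\quad a_{m-1}+u_{m-1}-u_m,\quad a_m+u_m .
\]
Thus $2N$ layers of width $3(2N+1)$ sort $2N+1$ numbers. Run the networks $\Phi_\tau$
side by side, sort their values, and output the middle one. The depth is $8L+12+2N$, and
the width is $3(2N+1)^2W\le9(2N+1)^2(M+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $A$ and $G$ from Lemma~\ref{lem:coord}. Let $\Phi$ be the network given by
Proposition~\ref{prop:tanh} or Proposition~\ref{prop:relu}. Then
$\widehat G(y)=\Phi(Ay)$ is a network of the same size, and
\[
  \mathcal E(\widehat G)\le C_F\,\epsilon_K(\bar t)^s+\sup_{[-1,1]^N}|G-\Phi| .
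\]
Substituting $C=C_F(\kappa\sqrt N)^s$ gives both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:source}]
Apply Theorem~\ref{thm:main}. Since $\kappa\le1$ and $C_F\le C_G$, we have
$C_F(\kappa\sqrt N)^s\le\sqrt N\,C_G$. The error bounds follow from $3\le14N^2+1$ and
$2\cdot8^s\le131\cdot2^s$. The sizes fit because $(2M)^N<(5M)^N$,
$8L+2N+12<11L+2N+18$, and $9(2N+1)^2\le3^{N+3}$. The last inequality is an equality for
$N=1$, and its left side grows by a factor of at most $25/9<3$ when $N$ increases by
one.
\end{proof}

\end{document}
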